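\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\e}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Learning Algorithms for Optimal Auctions with Public Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online sellers rarely auction the same item twice, and must infer from
its features what each bidder is likely to pay. We study how to learn
the revenue-optimal auction from such data, for $n$ bidders who are
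independent given the features and any downward-closed constraint
allowing at most $k$ winners. We give a convex loss on virtual values
and prove that it is calibrated for auction revenue. When the bidders'
monopoly prices, at every seller cost, lie in a class of
pseudo-dimension $d$, we show that the worst-case sample complexity is
$\widetilde\Theta(nk^2d/\e^3)$. Public features thus raise the exponent
of $1/\e$ from two to three, even with one item and two bidders. When
these prices are linear with bounded norm and the bidders are regular,
we learn a near-optimal auction in polynomial time, in any dimension.
\end{abstract}

\section{Introduction}

An advertising exchange sells a long stream of different items. Each
comes with public features, describing the page and the user, to which
all the bidders react. A seller who knew the distribution of each bid
given the features would run the optimal auction of \citet{myerson}. In
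practice the seller has only a log of past auctions, in which the
current features may never have occurred.

\citet{mohri} proposed a discriminative approach to this problem: learn
the reserve price of a second-price auction directly, as a function of
the features, without modeling the bids. They proved learning bounds in
terms of the pseudo-dimension and showed that no non-constant convex
loss on prices is consistent. Their algorithm finds a critical point of
a non-convex surrogate. Two questions remain. A single reserve price is
in general suboptimal when the bidders differ, so can the optimal
auction be learned in the same discriminative way? And can this be done
efficiently, with a guarantee on the revenue?

Later work with features has mostly kept to a single price. It includes
a reduction to bid prediction \citep{medina}, convex losses that do not
target the optimal price exactly \citep{shen,biggs}, and a proof that
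exact optimization of linear reserve prices is hard under the
exponential time hypothesis \citep{huchette}. Work on learning optimal
auctions, starting with \citet{cole}, has mostly left features out.
Without them, $\widetilde\Theta(n/\e^2)$ samples are necessary and
sufficient for one item \citep{guo}, and $\widetilde O(nk/\e^2)$
suffice under downward-closed constraints \citep{chen}.
\citet{devanur} allow one scalar signal per bidder, under a stochastic
dominance assumption, and raise the problem of high-dimensional
signals. \citet{heuser} learn the conditional value distributions
themselves, under a generative model.

We prove three results. They rest on the monopoly prices of a seller
with a production cost $c$. As $c$ varies, these prices trace out a
bidder's virtual values \citep{bulow}.

First, the average over $c$ of the non-convex pricing losses is a
convex quadratic function of the predicted virtual value. A total
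excess loss of $\cE$ costs $O(\sqrt{k\cE})$ in auction revenue, for
arbitrary conditional bid distributions
(Theorem~\ref{th:calibration}).

Second, if the monopoly prices lie in a class of pseudo-dimension $d$,
then $\widetilde O(nk^2d/\e^3)$ past auctions suffice to come within
$\e$ of the optimal revenue. Up to a logarithm, this is tight in all
four parameters (Theorems~\ref{th:upper} and~\ref{th:lower}). Our
output is a level auction, of the kind introduced by
\citet{morgenstern}. A uniform convergence argument in their style
suggests $nk^3d/\e^3$ samples. For one item, the main new fact is
therefore the lower bound: the factor $1/\e$ that \citet{guo} removed
returns with public features. For general $k$, we reach the optimal
bound by selecting prices through no-regret dynamics.

Third, if the monopoly prices are linear with norm at most $\Lambda$
and the bidders are regular, then $\mathrm{poly}(n,\Lambda,1/\e)$
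gradient steps learn an $\e$-optimal auction
(Theorem~\ref{th:regular}). This requires no bound on densities, no
curvature of the revenue, and no condition on the features other than
bounded norm.

Section~\ref{sec:problem} sets up the problem.
Section~\ref{sec:guarantees} gives the learning guarantees and
Section~\ref{sec:algorithms} the algorithms.

\section{Auction selection problem}
\label{sec:problem}

The possible sets of winners form a family $\cF\subseteq 2^{[n]}$ that
is closed under taking subsets. Its members have size at most $k$,
where $1\le k\le n$. A feature vector $x$ and bids
$b_1,\dots,b_n\in[0,1]$ are drawn from an unknown distribution, under
which \emph{the bids are independent given $x$}. The learner receives
i.i.d.\ draws of $(x,b_1,\dots,b_n)$. We assume measurability
throughout and write $\wedge$ and $\vee$ for minimum and maximum.

A truthful auction offers bidder $i$ a price in $[0,\infty]$ that
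depends only on $x$, the other bids and internal randomness. She wins
and pays this price if her bid is above it, and loses if her bid is
below it. Ties may go either way, and the winners must form a set in
$\cF$. We write $\Rev$ for the expected revenue of an auction and
$\OPT$ for its supremum over truthful auctions.

Fix a bidder $i$ and features $x$, which we drop from the notation when
no confusion arises. For a price $r\ge0$ and a cost $c\in[0,1]$, let
\[
q(r)=\PP[b\ge r\mid x],\qquad
\pi_c(r,b)=(r-c)\Ind_{r\le b},\qquad
\Pi_c(r)=(r-c)q(r).
\]
The price $\infty$ has profit $0$. The function $-\pi_0$ is the loss
for which \citet{mohri} rule out convex surrogates.

\emph{Monopoly prices} are maximizers $h_c=h_{i,c}(x)\in[0,\infty)$ of
$\Pi_c$, chosen nondecreasing in $c$. The smallest maximizer in
$[c,\infty)$ is one such choice. The \emph{regret} of a price and the
\emph{virtual value} of a bid are
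\[
\Delta_c(r)=\Pi_c(h_c)-\Pi_c(r)\ge0,\qquad
\psi(b)=\int_0^1\Ind_{h_c\le b}\,dc .
\]
The latter is the positive part of Myerson's ironed virtual value. For
a price function $f$, we abbreviate $\Delta_c(f(x))$ to $\Delta_c(f)$,
and similarly for $\pi_c$.

\begin{definition}
A distribution is \emph{realizable} by a hypothesis set $H$ of price
functions if the monopoly prices can be chosen so that $h_{i,c}\in H$
for all $i\in[n]$ and $c\in[0,1]$.
\end{definition}

Realizability does not determine the bid distributions. For example,
replacing a bid by $0$ with a probability that depends arbitrarily on
$x$ preserves it.

Our algorithms output \emph{level auctions}. Let $K$ be a positive
integer and $\tau=1/K$. Given prices
$r_{i,1}(x)\le\dots\le r_{i,K}(x)$, bidder $i$ receives the score
\[
s_i=\tau\,|\{j\in[K]: r_{i,j}(x)\le b_i\}|.
\]
The winners are the set $A\in\cF$ of largest total score. Ties are
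broken by a fixed order in which smaller sets come first, so a bidder
with score $0$ loses. A winner who raises her score still wins.

The \emph{critical level} $J_i$ is the least $j\in[K]$ such that $i$
would win with score $j\tau$. If there is none, put $J_i=K+1$ and
$r_{i,K+1}=\infty$. The level $J_i$ depends only on the other bidders'
scores, and $i$ wins exactly when $b_i\ge r_{i,J_i}(x)$. Charging this
price makes the auction truthful. As with Myerson's auction, running it
requires finding maximum-weight sets in $\cF$.

\section{Learning guarantees}
\label{sec:guarantees}

We first bound the revenue lost by a level auction in terms of the
regrets of its prices. The following facts are essentially Myerson's.
We prove them because our distributions are arbitrary.

\begin{lemma}
\label{lem:virtual}
Conditionally on $x$, the following hold for all $c\in[0,1]$ and
$r\ge0$.
\begin{enumerate}
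\item[(i)] $\Pi_c(h_c)=\E[(\psi-c)_+]$.
\item[(ii)] If $B$ is the event $\{b\ge r\}$ or $\{b>r\}$, then
$r\,\PP[B]\le\E[\psi\Ind_B]$.
\item[(iii)] $\Delta_c(r)\ge
\E[(\psi-c)_+\Ind_{b<r}+(c-\psi)_+\Ind_{b\ge r}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $c\mapsto\Pi_c(h_c)$ is a maximum of affine functions with
slopes in $[-1,0]$. It vanishes at $1$ and has subgradient $-q(h_c)$ at
$c$, so it equals $\int_c^1q(h_u)\,du$. The set $\{u:h_u\le b\}$ is an
initial segment of $[0,1]$ of length $\psi(b)$, which gives (i).

For (ii), we may assume $r\le1$. Take $c=\psi(r)$. Then $\psi\ge c$ on
$B$ and $\psi\le c$ off $B$, so
$(r-c)\PP[B]\le\Pi_c(h_c)=\E[(\psi-c)\Ind_B]$.

By (ii), $\Pi_c(r)\le\E[(\psi-c)\Ind_{b\ge r}]$ for every $c$.
Subtracting this from (i) gives (iii).
\end{proof}

Write $\psi_i$ for the virtual value of $b_i$. Applying (ii)
conditionally on the price offered to each bidder, we see that any
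truthful auction with winners $A$ satisfies
\begin{equation}
\label{eq:myerson}
\Rev\le\E\sum_{i\in A}\psi_i\le W:=\E\max_{S\in\cF}\sum_{i\in S}\psi_i .
\end{equation}

\begin{lemma}
\label{lem:decomp}
Let $c_1,\dots,c_K\in[0,1]$, $c_{K+1}=1$ and $\theta\ge0$. Every level
auction satisfies
\[
W-\Rev\le 2k\theta+\sum_{i=1}^n
\E\Big[\Delta_{i,c_{J_i}}(r_{i,J_i})+(|s_i-\psi_i|-\theta)_+\Big].
\]
\end{lemma}

\begin{proof}
Condition on $x$ and the bids other than $b_i$. This fixes $c=c_{J_i}$
and $r=r_{i,J_i}$. By Lemma~\ref{lem:virtual}(i), the expected payment
of $i$ is
\[
cq(r)+\Pi_c(h_c)-\Delta_c(r)
=\E[c\Ind_{i\in A}+(\psi_i-c)_+]-\Delta_c(r)
\ge\E[\psi_i\Ind_{i\in A}]-\Delta_c(r).
\]
Let $A^*\in\cF$ maximize the total virtual value. Since $A$ maximizes
the total score,
\[
\sum_{i\in A^*}\psi_i-\sum_{i\in A}\psi_i
\le\sum_{i\in A\triangle A^*}|s_i-\psi_i|
\le 2k\theta+\sum_{i=1}^n(|s_i-\psi_i|-\theta)_+ .
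\]
Taking expectations and combining the two bounds proves the lemma.
\end{proof}

\begin{proposition}
\label{prop:sort}
Let $c_j\in[(j-1)\tau,j\tau]$ for $j\in[K]$, and let $f_{i,j}$ be any
price functions. Obtain $r_{i,1}(x),\dots,r_{i,K}(x)$ by sorting
$f_{i,1}(x),\dots,f_{i,K}(x)$. The resulting level auction satisfies
\[
W-\Rev\le2k\tau+2\sum_{i,j}\E\,\Delta_{i,c_j}(f_{i,j}).
\]
\end{proposition}

\begin{proof}
Fix $i$ and $x$. Sorting preserves $\sum_jf_jq(f_j)$. By the
rearrangement inequality, it does not increase $\sum_jc_jq(f_j)$. Hence
$\sum_j\Delta_{c_j}(r_j)\le\sum_j\Delta_{c_j}(f_j)$.

Suppose that $s=l\tau$. If $l<K$, then $b<r_{l+1}$ and
$c_{l+1}\le s+\tau$. If $l>0$, then $b\ge r_l$ and $c_l\ge s-\tau$.
Therefore
\[
(|s-\psi|-\tau)_+\le\sum_{j=1}^K
\big[(\psi-c_j)_+\Ind_{b<r_j}+(c_j-\psi)_+\Ind_{b\ge r_j}\big].
\]
By Lemma~\ref{lem:virtual}(iii), the right side has conditional
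expectation at most $\sum_j\Delta_{c_j}(r_j)$. The regret at the
critical level is bounded by the same sum, because
$\Delta_1(\infty)=0$. Apply Lemma~\ref{lem:decomp} with $\theta=\tau$.
\end{proof}

Taking $f_{i,j}=h_{i,c_j}$ and $\tau\to0$ shows that $\OPT=W$.

\subsection{Surrogate loss}

A \emph{score function} is a function $g(x,b)$ with values in $[0,1]$
that is nondecreasing and right-continuous in $b$. Equivalently,
$g(x,b)=\int_0^1\Ind_{r_c(x)\le b}\,dc$ for prices $r_c(x)$ that are
nondecreasing in $c$, which we call the thresholds of $g$. Score
functions form a convex set containing every $\psi_i$. Define
\[
\Phi(g;x,b)=\tfrac12\,g(x,b)^2-b\,g(x,b)+\int_0^bg(x,t)\,dt .
\]
This loss is convex in $g$. The impossibility theorem of \citet{mohri}
does not apply to it, since the prediction is a function of the bid
rather than a price. The loss is an analogue of score matching
\citep{hyvarinen,feng}, and identity \eqref{eq:mixture} below parallels
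the mixture representation of proper losses \citep{schervish}.

\begin{theorem}
\label{th:calibration}
Let $g_1,\dots,g_n$ be score functions, and let
$\cE_i=\E[\Phi(g_i;x,b_i)-\Phi(\psi_i;x,b_i)]$ and $\cE=\sum_i\cE_i$.
Then every $\cE_i$ is nonnegative. Draw $\xi$ uniformly from $(0,1)$
and use the thresholds of $g_i$ at $c_j=(j-\xi)\tau$, $j\in[K]$, as the
prices of a level auction. Its revenue satisfies
\[
\OPT-\E_\xi\Rev\le2k\tau+2\cE/\tau .
\]
For $0<\cE\le k$ and $K=\lceil\sqrt{k/\cE}\,\rceil$, this is at most
$6\sqrt{k\cE}$.
\end{theorem}

\begin{proof}
We have $r\Ind_{r\le b}=\int_0^b(\Ind_{r\le b}-\Ind_{r\le t})\,dt$ and
$\int_0^1c\,\Ind_{r_c\le b}\,dc=g(x,b)^2/2$. It follows that
\begin{equation}
\label{eq:mixture}
\Phi(g;x,b)=-\int_0^1\pi_c(r_c(x),b)\,dc .
\end{equation}
The thresholds of $\psi_i$ are the monopoly prices. So
$\cE_i=\int_0^1\E\,\Delta_{i,c}(r_c)\,dc\ge0$, where the $r_c$ are the
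thresholds of $g_i$. Since $c_j$ is uniform on $((j-1)\tau,j\tau)$, the
sum in Proposition~\ref{prop:sort} has mean $\cE/\tau$.
\end{proof}

No realizability is assumed here. Minimizing $\Phi$ over any convex set
of score functions is a convex problem, and any bound on its excess
loss becomes a revenue guarantee.

\subsection{Sample complexity}

To allow some misspecification, we define a distance between prices.
Let $\rho(r,r';b)$ be $|r-r'|$ if both prices are at most $b$, $0$ if
both exceed $b$, and $1$ otherwise. Then
$\rho_i(f,f')=\E\,\rho(f(x),f'(x);b_i)$ is a pseudometric on price
functions. The pseudo-dimension of $H$ is the VC-dimension of the sets
$\{(x,u):h(x)>u\}$, $h\in H$. Below, $C$ is a sufficiently large
absolute constant.

\begin{theorem}
\label{th:upper}
Let $H$ have pseudo-dimension $d\ge1$ and let $\e\in(0,1]$. There is an
algorithm that uses at most
\[
C\,\frac{nk^2d}{\e^3}\log\frac{2n}{\e}
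\]
samples and returns a level auction with $\E\,\Rev\ge\OPT-\e$, for
every distribution realizable by $H$. The same holds if each $h_{i,c}$
is only within $\rho_i$-distance $\e^2/(Cnk)$ of a member of $H$.
\end{theorem}

The expectation is over the sample and the algorithm's randomness. The
proof is in Section~\ref{sec:general}. We now show that the bound is
optimal. The use of a bidder with a known value as a competitor is
taken from the lower bound of \citet{guo}. Here the features move that
value, so that about $k/\e$ different costs each pose a separate
learning problem.

\begin{theorem}
\label{th:lower}
Let $n\ge2k$, $d\ge1$ and $0<\e\le k/384$. There are a constraint
$\cF$ with at most $k$ winners and a set $H$ of pseudo-dimension at
most $d+2$ with the following property. Every algorithm that returns a
truthful auction from $m\le nk^2d/(C\e^3)$ samples has
$\E\,\Rev\le\OPT-2\e$ on some distribution realizable by $H$.
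\end{theorem}

\begin{proof}
Let
\[
N=\lfloor n/k\rfloor-1\ge\frac n{4k},\qquad p=\frac1{2N},\qquad
\beta=\frac{64\e}k\le\frac16,\qquad
L=\Big\lfloor\frac1{6\beta}\Big\rfloor\ge\frac1{12\beta}.
\]
Form $k$ groups, each with one \emph{anchor} and $N$ \emph{ordinary}
bidders. At most one bidder per group may win. The remaining bidders
bid $0$ and cannot win.

The feature $x=(l,z)$ is uniform on $[L]\times[d]$, and anchors bid
$v_l=(2l-1)\beta$. For each ordinary bidder $i$ and each $x$, choose a
sign $\omega_{i,x}\in\{-1,1\}$ and put
\[
\varphi=v_l+\omega_{i,x}\beta\in[0,\tfrac13],\qquad
u=\frac1{2(1-\varphi)}\in[\tfrac12,\tfrac34].
\]
Given $x$, she bids $1/2$ with probability $pu$, bids $1$ with
probability $p(1-u)$, and otherwise bids $0$.

\emph{Realizability.} For an ordinary bidder,
$\Pi_c(1/2)-\Pi_c(1)=pu(\varphi-c)$. We may thus take $h_c=1/2$ for
$c<\varphi$ and $h_c=1$ otherwise. Her bids $0,\frac12,1$ have virtual
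values $0,\varphi,1$. For an anchor, $h_c=v_l\vee c$ and the virtual
value is $v_l$. For the remaining bidders, take $h_c=1$.

For $l_0\in[L]$ and $S\subseteq[d]$, let $f_{l_0,S}(l,z)$ be $1/2$ if
$l>l_0$, or if $l=l_0$ and $z\in S$. Let it be $1$ otherwise. All
monopoly prices of non-anchors have this form. Such a function cannot
equal $1/2$ at one point and $1$ at a point with larger $l$. So a
shattered set has a single value of $l$, and hence at most $d$ points.
The anchors' prices form a chain, which has pseudo-dimension at most
$1$. By Sauer's lemma, the union $H$ of the two families has
pseudo-dimension at most $d+2$.

\emph{Revenue loss.} By \eqref{eq:myerson} and $\OPT=W$, the revenue
loss is at least the expected shortfall in virtual value. This
shortfall is a sum of nonnegative terms, one per group. Given $x$, let
$B_i$ be the event that the ordinary bidder $i$ bids $1/2$ and the
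other ordinary bidders of her group bid $0$. These events are disjoint
within a group, and $\PP[B_i\mid x]\ge p/4$. On $B_i$, the group loses
at least $\beta$ if $\omega_{i,x}=1$ and $i$ loses, or if
$\omega_{i,x}=-1$ and $i$ wins.

Given $x$ and $B_i$, the law of the current bids does not depend on
$\omega_{i,x}$. Flipping this sign changes $u$ to some $u'$ with
$|u-u'|\le9\beta/4$. The relative entropy between the two laws of the
training sample is therefore at most
\[
\frac{mp}{Ld}\cdot\frac{(u-u')^2}{u'(1-u')}\le\frac{27mp\beta^2}{Ld}.
\]
This is at most $1/2$ when $m\le NLd/(27\beta^2)$, which holds for
large $C$. By Pinsker's inequality, the two laws are then within total
variation $1/2$. Under uniformly random signs, the decision on $B_i$ is
thus wrong with average probability at least $1/4$. The average revenue
loss is at least $kN\cdot\frac p4\cdot\frac\beta4=2\e$, so some choice
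of signs gives this loss.
\end{proof}

The functions in this proof are linear in $d+1$ features, namely $l$
and the indicators of $z$, and truncated to an interval. Also, the
constant $1/2$ is an optimal price at cost $0$ for every ordinary
bidder. Letting $d\to\infty$ shows that no finite sample bound is
possible if $H$ is only assumed to contain the usual reserve prices
$h_{i,0}$.

\section{Algorithms}
\label{sec:algorithms}

We give a polynomial-time algorithm for regular bidders and then the
algorithm that attains Theorem~\ref{th:upper}.

\subsection{Regular case}

Call a bidder \emph{regular} if $\Pi_c$ is quasi-concave on
$[c,\infty)$ for every $x$ and every $c\in[0,1]$. This follows from
Myerson's regularity condition. Indeed, for a bid with density $\nu$,
we have $\Pi_c'(r)=\nu(r)\big(c-[r-q(r)/\nu(r)]\big)$ on the support,
and his condition is that the bracket is nondecreasing.

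\begin{theorem}
\label{th:regular}
Let $\e\in(0,1]$ and $\Lambda\ge1$. Assume that $x$ lies in the unit
ball of a Hilbert space, that the bidders are regular, and that
$h_{i,c}(x)=w_{i,c}\cdot x$ with $\|w_{i,c}\|\le\Lambda$ for all $i$
and $c$. Then a level auction with $\E\,\Rev\ge\OPT-\e$ can be learned
from $m=O(\Lambda^2(nk/\e^2)^{24})$ samples with $O(nkm/\e)$ projected
gradient steps.
\end{theorem}

We have not optimized the exponent. The steps use only inner products,
so the result applies to kernels.

The obstacle is that the profit is flat above the highest possible bid,
where a gradient method can stall. We add a small downward push there,
in the spirit of the leaky losses used under Massart noise
\citep{diakonikolas}. The push can do harm when the profit is also
nearly flat around its maximum. We show that this happens for few
costs, so that random costs avoid it.

For $\sigma\in(0,1]$, set $\beta=\sigma^2$, $\ell=\beta^2/2$ and
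$\gamma=\sigma^6$. For a cost $c$ and $r\in\mathbb R$, define
\[
\widetilde\pi(r,b)=(r-c)\Ind_{r\vee c\le b},\qquad
G(r,b)=\frac{\widetilde\pi(r,b)-\widetilde\pi(r-\gamma,b)}\gamma
-\ell\,\Ind_{c\le b<r}.
\]
The difference quotient lies in $[-1/\gamma,1]$, so $|G|\le2/\gamma$.

\begin{lemma}
\label{lem:leak}
Fix a regular bidder, features $x$ and a cost $c\in[\beta,1]$. Let
$a=c\vee h_{c-\beta}$, $e_c=q(c)(h_c-a)$ and
$Y(r)=\E[G(r,b)\mid x]\,(h_c-r)$. For every $r\in\mathbb R$,
\[
\Delta_c\big(c\vee(r-\sigma)\big)
\le\sigma+\frac{2e_c}\sigma+\frac{Y(r)+\gamma}{\ell\sigma}.
\]
Moreover, $\int_\beta^1e_c\,dc\le\beta$.
\end{lemma}

\begin{proof}
Write $q_0=q(c)$ and $h=h_c$. If $q_0=0$, then the regret, $e_c$ and
$Y$ all vanish. Otherwise $c\le a\le h$. Also $a\le1$, because the
optimal profit at cost $c-\beta$ is positive. Let
$P(r)=(r-c)q(r\vee c)$, so that
\[
\E[G(r,b)\mid x]=\frac{P(r)-P(r-\gamma)}\gamma
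-\ell\big(q_0-q(r\vee c)\big).
\]
By regularity, $P$ is nondecreasing up to $h$ and nonincreasing after
$h$.

We claim that
\begin{equation}
\label{eq:slope}
P(r)-P(t)\ge\beta^2q_0(r-t)\qquad\text{for }t<r\le a.
\end{equation}
On $(-\infty,c]$, the slope of $P$ is $q_0$. If $a>c$, write
$P=\Pi_{c-\beta}\,\zeta$ on $[c,a]$, where
$\zeta(r)=(r-c)/(r-c+\beta)$. On this interval $\Pi_{c-\beta}$ is
nondecreasing, by regularity, and starts from $\beta q_0$. Also
$\zeta\ge0$ and $\zeta'\ge\beta$, since $r-c+\beta\le1$. This proves
\eqref{eq:slope}.

We bound $Y$ in three ranges.
\begin{itemize}
\item If $r\le a$, then \eqref{eq:slope} and $\beta^2=2\ell$ give
$Y(r)\ge\ell q_0(h-r)$.
\item If $a<r\le h$, the difference quotient is nonnegative. So
$Y(r)\ge-\ell q_0(h-r)\ge\ell q_0(h-r)-2\ell e_c$.
\item If $r>h$, the quotient is at most $1$, and it is nonpositive once
$r\ge h+\gamma$. So $Y(r)\ge\ell(q_0-q(r))(r-h)-\gamma$.
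\end{itemize}
In all cases,
\begin{equation}
\label{eq:Z}
Z:=q_0(h-r)_++\big(q_0-q(r\vee c)\big)(r-h)_+
\le2e_c+\frac{Y(r)+\gamma}\ell .
\end{equation}
Let $p=c\vee(r-\sigma)$. If $r-\sigma\le h$, then $c\le p\le h$ and
$\Delta_c(p)\le(h-p)q(h)\le Z+\sigma$. Otherwise $h<p<r$ and
$r-h>\sigma$, so
\[
\Delta_c(p)\le(h-c)\big(q(h)-q(p)\big)\le q_0-q(r)\le Z/\sigma .
\]
Here we used that $h\le1$ unless $q(h)=0$. In both cases
$\Delta_c(p)\le\sigma+Z/\sigma$, and \eqref{eq:Z} gives the first
statement.

If $\PP[b>c\mid x]>0$, then $h_c\le1$. For all other costs except at
most one, $q(c)=0$. Thus $e_c\le(h_c\wedge1)-(h_{c-\beta}\wedge1)$ for
almost every $c$. The integral of this difference over $[\beta,1]$
telescopes to at most $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:regular}]
Let $K=\lceil4k/\e\rceil$, $\sigma=\e/(32nK)$ and
$m=\lceil4\Lambda^2/\gamma^4\rceil$. For one bidder and one cost $c$,
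start at $w_1=0$ and iterate over her samples $(x_t,b_t)$:
\[
w_{t+1}=\mathrm{Proj}_{\|w\|\le\Lambda}
\Big(w_t+\frac{\Lambda\gamma}{2\sqrt m}\,G(w_t\cdot x_t,b_t)\,x_t\Big).
\]
Return $f_c(x)=c\vee(w_T\cdot x-\sigma)$, with $T$ uniform on $[m]$.

Expanding $\|w_{t+1}-w_{i,c}\|^2$ and summing over $t$, as in
\citet{zinkevich}, gives
\[
\frac1m\sum_{t=1}^mG(w_t\cdot x_t,b_t)\big(h_c(x_t)-w_t\cdot x_t\big)
\le\frac{2\Lambda}{\gamma\sqrt m}\le\gamma .
\]
Since $w_t$ is independent of $(x_t,b_t)$, we obtain
$\E\,Y(w_T\cdot x)\le\gamma$. For $c<\beta$, the regret of $f_c$ is at
most $1$, because $f_c\ge c$. Lemma~\ref{lem:leak} now yields
\[
\int_0^1\E\,\Delta_c(f_c)\,dc
\le\beta+\sigma+\frac{2\beta}\sigma+\frac{2\gamma}{\ell\sigma}\le8\sigma .
\]
Draw $\xi$ uniformly from $(0,1)$. Run this procedure for every bidder
at the costs $c_j=(j-\xi)\tau$, $j\in[K]$, and sort each bidder's
prices. By Proposition~\ref{prop:sort}, the expected revenue loss is at
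most $2k\tau+16nK\sigma\le\e$.
\end{proof}

\subsection{General case}
\label{sec:general}

Proposition~\ref{prop:sort} charges the regret of every bidder at every
level, although at most $k$ bidders win and each faces only one price.
To prove Theorem~\ref{th:upper}, we treat the two terms of
Lemma~\ref{lem:decomp} separately. A filter keeps the prices that give
accurate scores. No-regret dynamics then choose among them using only
the auctions in which a level is critical.

Set
\[
K=\lceil18k/\e\rceil,\qquad \tau=1/K,\qquad c_j=j\tau,\qquad
\sigma=\tau/2,\qquad \lambda=\sigma/3,\qquad \eta=\frac\e{88nK}.
\]
The algorithm uses three independent samples of size $m$, one per step.
We write $\widehat\E$ for the average over the second sample.

\begin{enumerate}
\item \textbf{Cover.} For each bidder $i$, build the finite set
$\cC_i\subseteq H$ of Lemma~\ref{lem:cover}. Let $N$ be the bound on
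its size given there.

\item \textbf{Filter.} For $1\le j<K$, let $V_{i,j}$ be the set of
$f\in\cC_i$ such that, for all $f'\in\cC_i$,
\begin{align}
\widehat\E\big[\pi_{c_j+\sigma}(f\wedge f',b_i)
-\pi_{c_j+\sigma}(f,b_i)\big]&\le4\eta,\label{eq:test1}\\
\widehat\E\big[\pi_{c_j-\sigma}(f\vee f',b_i)
-\pi_{c_j-\sigma}(f,b_i)\big]&\le4\eta.\label{eq:test2}
\end{align}
If some $V_{i,j}$ is empty, return any level auction.

\item \textbf{Select.} Give weight $1$ to each member of each
$V_{i,j}$. In round $t=1,\dots,m$, draw $f_{i,j}\in V_{i,j}$ in
proportion to the weights, independently for all pairs $(i,j)$. Form
the level auction with
\[
r_{i,K}=\infty,\qquad r_{i,j}=f_{i,j}\wedge r_{i,j+1}\quad(j<K).
\]
Compute its critical levels on the $t$-th example. Multiply the weight
of each $f\in V_{i,j}$ by $1+\sigma G^t_{i,j}(f)$, where, on that
example,
\[
G^t_{i,j}(f)=\Ind_{J_i=j}\;\pi_{c_j-\sigma}(f\wedge r_{i,j+1},b_i).
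\]
Return the auction formed in a uniformly random round.
\end{enumerate}

For large $C$, the misspecification allowed in Theorem~\ref{th:upper}
is at most $\eta/2$. So if the covers succeed, there are
$f^*_{i,j}\in\cC_i$ with $\rho_i(f^*_{i,j},h_{i,c_j})\le\eta$ for
$0\le j\le K$. We assume this in the next two lemmas. For any price $p$
and any $c\in[0,1]$, the three cases in the definition of $\rho$ give
\begin{equation}
\label{eq:lip}
|\pi_c(r\wedge p,b)-\pi_c(r'\wedge p,b)|\le\rho(r,r';b),
\end{equation}
and the same holds with $\vee$ in place of $\wedge$. Thus, exchanging
$f^*_{i,j}$ and $h_{i,c_j}$ in one such term changes its expectation by
at most $\eta$.

Split the regret according to whether the price is too high or too low:
\[
\Delta^+_c(r)=\Delta_c(r)\Ind_{r>h_c}=\Pi_c(r\wedge h_c)-\Pi_c(r),\qquad
\Delta^-_c(r)=\Delta_c(r)\Ind_{r<h_c}=\Pi_c(r\vee h_c)-\Pi_c(r).
\]

\begin{lemma}
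\label{lem:filter}
With probability at least $1-4nKN^2e^{-\lambda\eta m}$, for all $i$ and
$1\le j<K$, the set $V_{i,j}$ contains $f^*_{i,j}$ and every
$f\in V_{i,j}$ satisfies
\[
\E\,\Delta^+_{i,c_{j+1}}(f)\le6\eta,\qquad
\E\,\Delta^-_{i,c_{j-1}}(f)\le7\eta .
\]
\end{lemma}

\begin{proof}
For price functions $r\le r'$, let $\phi_c=\pi_c(r,b)-\pi_c(r',b)$ and
$\mu=\PP[r\le b<r']$. Then $|\phi_c|\le1$ and
$\phi_c\le\Ind_{r\le b<r'}$. Hence
\[
\E|\phi_c|\le2\mu-\E\phi_c,\qquad
\E\phi_{c\pm\sigma}=\E\phi_c\mp\sigma\mu .
\]
Since $e^y\le1+y+y^2$ on $[-1,1]$, we have
$\E e^{\pm\lambda\phi_c}\le\exp(\pm\lambda\E\phi_c+\lambda^2\E|\phi_c|)$.
By Markov's inequality,
$|\widehat\E\phi_c-\E\phi_c|\le\lambda\E|\phi_c|+\eta$ except with
probability $2e^{-\lambda\eta m}$. As $2\lambda\le(1-\lambda)\sigma$,
this implies
\begin{equation}
\label{eq:shift}
(1+\lambda)\E\phi_{c+\sigma}-\eta\le\widehat\E\phi_c
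\le(1-\lambda)\E\phi_{c-\sigma}+\eta .
\end{equation}
Test \eqref{eq:test1} bounds $\widehat\E\phi_{c_j+\sigma}$ for the pair
$(f\wedge f',f)$. Test \eqref{eq:test2} bounds
$-\widehat\E\phi_{c_j-\sigma}$ for the pair $(f,f\vee f')$. There are
at most $2nKN^2$ tests, so \eqref{eq:shift} holds for all of them with
the stated probability.

No price improves on $h_{c_j}$ at cost $c_j$. By \eqref{eq:lip},
replacing $f^*_j$ with $f^*_j\wedge f'$ or $f^*_j\vee f'$ therefore
gains at most $2\eta$ in expectation at that cost. By
\eqref{eq:shift}, both test statistics of $f^*_j$ are at most
$2(1+\lambda)\eta+\eta\le4\eta$. So $f_j^*\in V_j$.

Now let $f\in V_j$. Test \eqref{eq:test1} with $f'=f^*_{j+1}$ and the
left inequality in \eqref{eq:shift} give
\[
\E[\pi_{c_{j+1}}(f\wedge f^*_{j+1},b)-\pi_{c_{j+1}}(f,b)]\le5\eta .
\]
Test \eqref{eq:test2} with $f'=f^*_{j-1}$ and the right inequality give
\[
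\E[\pi_{c_{j-1}}(f\vee f^*_{j-1},b)-\pi_{c_{j-1}}(f,b)]
\le\frac{5\eta}{1-\lambda}\le6\eta .
\]
Replacing $f^*_{j\pm1}$ with $h_{c_{j\pm1}}$ adds at most $\eta$ to
each bound.
\end{proof}

\begin{lemma}
\label{lem:select}
Fix the first two samples so that the conclusion of
Lemma~\ref{lem:filter} holds, and assume $\log N\le\sigma\eta m$. For
every bidder $i$, the returned auction satisfies
\begin{align}
\E(|s_i-\psi_i|-2\tau)_+&\le13K\eta,\label{eq:scores}\\
\E\,\Delta_{i,c_{J_i}}(r_{i,J_i})&\le\sigma\,\PP[i\in A]+9K\eta,
\label{eq:critical}
\end{align}
where $c_{K+1}=1$. Expectations are over the third step and a fresh
example.
\end{lemma}

\begin{proof}
Drop the index $i$. The score is $s=c_l$, where $l<K$ is the largest
index with $f_l\le b$, or $0$ if there is none. If $\psi>s+2\tau$, then
$l+1<K$ and $b<f_{l+1}$. If $\psi<s-2\tau$, then $l\ge1$ and
$b\ge f_l$. Hence
\[
(|s-\psi|-2\tau)_+\le\sum_{j=1}^{K-1}
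\big[(\psi-c_{j+1})_+\Ind_{b<f_j}+(c_{j-1}-\psi)_+\Ind_{b\ge f_j}\big].
\]
The first term in the bracket vanishes unless $f_j>h_{c_{j+1}}$, and
the second vanishes unless $f_j<h_{c_{j-1}}$. By
Lemma~\ref{lem:virtual}(iii), their conditional expectations are at
most $\Delta^+_{c_{j+1}}(f_j)$ and $\Delta^-_{c_{j-1}}(f_j)$.
Lemma~\ref{lem:filter} gives \eqref{eq:scores}.

For \eqref{eq:critical}, fix $j<K$. The weight update is the Prod rule
of \citet{cesa}. Let $p_t$ be the normalized weights on $V_j$ in round
$t$. Compare the final total weight with the final weight of $f_j^*$,
using $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$. This gives
\[
\sum_{t=1}^m\E_{f\sim p_t}G^t_j(f)\ge
\sum_{t=1}^m\big[G^t_j(f_j^*)-\sigma G^t_j(f_j^*)^2\big]
-\frac{\log N}\sigma .
\]
Since $\pi_{c_j-\sigma}(r,b)^2\le\Ind_{r\le b}$, the bracket is at
least $\Ind_{J=j}\,\pi_{c_j}(f^*_j\wedge r_{j+1},b)$.

The function $G_j^t$ is determined by the current example, the other
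bidders' prices and this bidder's higher levels. Given the past, the
draw $f_j$ is independent of these. So the $t$-th term on the left has
the same expectation as $\Ind_{J=j}\,\pi_{c_j-\sigma}(r_j,b)$. Each
example is also independent of the auction formed in its round.
Averaging over $t$ and using \eqref{eq:lip}, we get, for the returned
auction,
\[
\E[\Ind_{J=j}\,\pi_{c_j-\sigma}(r_j,b)]\ge
\E[\Ind_{J=j}\,\pi_{c_j}(h_{c_j}\wedge r_{j+1},b)]-2\eta .
\]
Given $x$ and the auction, $b$ is independent of $J$. Also
$\Delta_c(h_c\wedge r)=\Delta_c^-(r)$. The last inequality thus reads
\begin{equation}
\label{eq:level}
\E[\Ind_{J=j}\Delta_{c_j}(r_j)]\le\sigma\,\PP[J=j,\ i\in A]
+\E[\Ind_{J=j}\Delta^-_{c_j}(r_{j+1})]+2\eta .
\end{equation}

The quantity $\Delta_c^-(r)$ is nondecreasing in $c$. Indeed, if
$c\le c'$ and $r<h_c$, then $r<h_{c'}$ and
\[
\Delta_{c'}(r)\ge\Pi_{c'}(h_c)-\Pi_{c'}(r)
=\Delta_c(r)+(c'-c)\big(q(r)-q(h_c)\big)\ge\Delta_c(r).
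\]
At each $x$, the price $r_{j+1}$ is either $\infty$ or $f_l$ for some
$l>j$. Hence
$\Delta^-_{c_j}(r_{j+1})\le\sum_{l=1}^{K-1}\Delta^-_{c_{l-1}}(f_l)$.
This sum does not depend on $j$ and has expectation at most $7K\eta$.
The events $J=j$ are disjoint, and the regret is $\Delta_1(\infty)=0$
when $J\ge K$. Summing \eqref{eq:level} over $j<K$ proves
\eqref{eq:critical}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Take $m=\lceil C_0\,d\log(2n/\e)/(\tau\eta)\rceil$ for a large constant
$C_0$. Since $1/(\tau\eta)=O(nk^2/\e^3)$, the total $3m$ has the stated
order. Since $k\le n$, Lemma~\ref{lem:cover} gives
$\log N=O(d\log(2C_0n/\e))$. For large $C_0$, we therefore have
$\log N\le\sigma\eta m$, and the $n$ covers and the filter all succeed
with probability at least $1-\e/(2k)$.

On that event, Lemma~\ref{lem:decomp} with $\theta=2\tau$,
Lemma~\ref{lem:select} and $\sum_i\PP[i\in A]\le k$ bound the expected
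revenue loss by
\[
4k\tau+k\sigma+22nK\eta\le\e/4+\e/4 .
\]
Otherwise the loss is at most $\OPT\le k$, which contributes at most
$\e/2$.
\end{proof}

\section{Conclusion}

The discriminative approach to reserve prices extends to optimal
auctions once the seller's cost is treated as a parameter. This yields
a calibrated convex loss, the sample complexity
$\widetilde\Theta(nk^2d/\e^3)$, and a polynomial-time algorithm for
regular bidders with linear monopoly prices.

Unlike the bounds of \citet{mohri} for a single reserve price, our
results require bids that are independent given the features. The
sample-optimal algorithm takes time exponential in $d$, while the
efficient one has a sample bound of high degree. We do not know whether
a single algorithm can be both efficient and sample-optimal for regular
bidders.

\appendix
\section{Covering lemma}

We use the following bound of \citet{blumer}. Suppose that a family of
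events induces at most $\Gamma$ subsets on any $2m$ points, and that
$m\ge8/\alpha$. Then, with probability at least
$1-2\Gamma\,2^{-\alpha m/2}$, an i.i.d.\ sample of size $m$ meets every
event of the family whose probability exceeds $\alpha$.

\begin{lemma}
\label{lem:cover}
Let $H$ have pseudo-dimension $d\ge1$, let $\eta\in(0,1]$, and let
$m\ge d\vee(32/\eta)$. From $m$ draws of $(x,b_i)$ one can choose
$\cC_i\subseteq H$ of size at most $(6em/(\eta d))^d$ such that, with
probability at least $1-2(12em/(\eta d))^{2d}\,2^{-\eta m/8}$, every
member of $H$ is within $\rho_i$-distance $\eta/2$ of a member of
$\cC_i$.
\end{lemma}

\begin{proof}
Let $f\in H$ label a point $(x,b)$ by the bits $\Ind_{f(x)>u}$, where
$u$ ranges over $b$ and the multiples of $\eta/4$ in $[0,1]$. There are
at most $6/\eta$ bits per point. By Sauer's lemma, $H$ induces at most
$(6em/(\eta d))^d$ labelings of the sample. Put one function for each
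labeling in $\cC_i$.

For $f,f'\in H$, consider the event that they label a point
differently. These events induce at most $(12em/(\eta d))^{2d}$ subsets
on $2m$ points. With the stated probability, any two functions that
agree on the sample thus disagree with probability at most $\eta/4$.
Where their labels agree, either both prices exceed $b$, or both are at
most $b$ and differ by at most $\eta/4$. Hence
$\rho_i(f,f')\le\eta/2$.
\end{proof}

\end{document}
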